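\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Dq}{{}^{C}\mathrm{D}^q}
\newcommand{\Iq}{\mathrm{I}^q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Fractional differential quasi-variational inequalities without strong monotonicity: the sharp uniqueness angle and the optimal Hyers-Ulam exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study nonlocal fractional differential quasi-variational inequalities of order $q\in(0,1)$ in Hilbert spaces. The operator in the inequality is only monotone and may be independent of the control, so the inequality alone does not determine the control. For nonlinear control-affine systems with bounded constraints, we prove unique solvability whenever the operator coupling the control to the state is sectorial with half-angle $\theta<(1-q)\pi/2$. Neither symmetry nor compactness is needed, and unbounded constraints are allowed when the coupling is constant. The angle is sharp for each individual matrix: in dimension at least three, a matrix gives uniqueness for all cones and all smooth forcing terms if and only if it is positive definite with angle at most $(1-q)\pi/2$. Linear Hyers-Ulam stability can fail for every $\theta>0$. It is replaced by H\"older stability, and we determine the critical exponent from the argument of $\Gamma(\lambda+q)/\Gamma(\lambda)$. The results are applied to a multi-agent problem with linear costs and to a price control problem.

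\section{Introduction}

A differential variational inequality (DVI) couples a differential equation for a state $x$ with a variational inequality for a control $u$; see Pang and Stewart \cite{PS} and the survey \cite{BT}. In many of the basic models, such as ideal diodes, dry friction and bang-bang games, the operator of the inequality does not depend on $u$. The control is then determined only through the dynamics, and uniqueness becomes delicate. For $x'=f+Bu$ with operator $G(s,x)$, Stewart \cite{S08} proved uniqueness when $G_xB$ is symmetric positive definite, and showed that positive definiteness is not enough (see also \cite{BK}). In \cite{S09} he asked which matrices give uniqueness, and answered the question for $2\times2$ matrices.

Fractional DVIs, in which the state has memory, were introduced by Ke et al.\ \cite{KLO}. Recently, Wu et al.\ \cite{Wu} studied a nonlocal fractional differential quasi-variational inequality (NFDQVI) in Hilbert spaces. They assume that the operator is strongly pseudomonotone in $u$, and that the constraint set moves slowly relative to the modulus of pseudomonotonicity. This makes $u$ a Lipschitz function of $x$ and reduces the system to a fractional differential equation. For stationary problems a restriction of this kind cannot be avoided \cite{Wa}, and the reduction is unavailable when the modulus is zero. The closest result in that case is due to Stewart and Wendt \cite{SW}. They obtained unique solvability for finite-dimensional linear convolution complementarity problems whose kernel behaves like $K_0s^{q-1}$, $0<q<1$. For $1<q<2$ uniqueness fails \cite{S14}. There is also a well-developed theory of time-fractional gradient flows \cite{Ak,LS}, in which the coupling is the identity.

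Hyers-Ulam (H-U) stability asks how far a function with residual $\varepsilon$ can be from a true solution. For DVIs it was studied by Loi and Vu \cite{LV}, and for NFDQVIs in \cite{Wu}. There the same reduction, followed by a Gronwall inequality, gives an error of order $\varepsilon$. As far as we know, neither the exact range of uniqueness nor the rate of stability has been determined for fractional DVIs when this reduction fails.

We address both questions for the NFDQVI
\begin{equation}\label{P}
\left\{\begin{array}{l}
\Dq x(s)=f(s,x(s))+g(s,x(s))u(s),\\
u(s)\in K(u(s)),\quad \langle G(s,x(s))+F(s,u(s)),w-u(s)\rangle\ge0\quad\forall\,w\in K(u(s)),\\
x(0)=x_0+\psi(x),
\end{array}\right.
\end{equation}
where the first two lines hold for a.e.\ $s\in I=[0,T]$. The state and the control take values in real Hilbert spaces $\HH_1$ and $\HH_2$, and $g(s,x):\HH_2\to\HH_1$ is a bounded linear operator. The constraint is $K(u)=\Phi u+\Omega$, where $\Omega\subset\HH_2$ is nonempty, closed and convex, $\Phi$ is bounded and linear, and $\Id-\Phi$ is invertible. The following cases are included.
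\begin{itemize}
\item[(i)] For $\Phi=0$ and $\psi=0$, \eqref{P} is the fractional version of the control-affine DVI of \cite{PS}.
\item[(ii)] For a cone $\Omega$, it is a fractional differential quasi-complementarity problem.
\item[(iii)] The simplest such problem is the linear system in $\R^m$
\begin{equation}\label{LCS}
\Dq x=f(s)+Mu,\qquad u\in\Omega,\quad x\in\Omega^*,\quad\langle x,u\rangle=0,\qquad x(0)=0,
\end{equation}
where $\Omega^*$ is the dual cone. It belongs to the class of \cite{SW} for $q<1$ and to that of \cite{S09} for $q=1$.
\end{itemize}
The decisive quantity is the sector angle $\theta$ of the coupling $G_x\,g\,(\Id-\Phi)^{-1}$, which has to be compared with
$$\theta_q=\frac{(1-q)\pi}{2}.$$

The paper makes three contributions. First, we prove unique solvability for $\theta<\theta_q$ (Theorems \ref{T1} and \ref{T2}). In particular, every positive definite matrix is admissible once $q$ is small enough. Second, we show that $\theta_q$ is the exact threshold (Theorem \ref{T3}). This answers the cone-independent form of the question in \cite{S09} for all $m\ge3$ and $q\in(0,1]$. For the basic moving-set problem the threshold reads $\|\Phi\|=\cos(q\pi/2)$, whereas a nonlinear motion can destroy uniqueness however small its Lipschitz constant is (Corollary \ref{C1}). This is why we take the motion to be linear, unlike \cite{Wu}. Third, we find a number $\sigma_*(q,\theta)$ such that H-U stability holds with every exponent below $\sigma_*$ and, in general, with none above it (Theorems \ref{T4} and \ref{T5}). One has $\sigma_*<1$ whenever $\theta>0$.

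Our starting point is the classical Plancherel argument for kernels of positive type \cite[Chapter 16]{GLS}, as in \cite{SW}. We combine it with a power weight that is singular at the time of observation, and with the logarithmic change of variable familiar from the work of Kondrat'ev \cite{Ko}. Variable coefficients are frozen as in the proof of G{\aa}rding's inequality. The resulting estimate, Lemma \ref{key}, yields uniqueness, existence, continuity of the control and the critical exponent.

Section 2 collects definitions and auxiliary facts. Section 3 treats unique solvability and Section 4 treats stability. Two applications are given in Section 5, and Section 6 concludes.

\section{Preliminaries}

Unless stated otherwise, $0<q<1$. Integrals are Bochner integrals, and $C$ denotes a constant that may change from line to line.

\begin{definition}
The fractional integral of $h$ is $\Iq h(s)=\frac1{\Gamma(q)}\int_0^s(s-\varsigma)^{q-1}h(\varsigma)\,d\varsigma$. For $h\in L^\infty$, the Caputo equation $\Dq x=h$ means $x=x(0)+\Iq h$. A \emph{solution} of \eqref{P} is a pair $(x,u)\in C(I,\HH_1)\times L^\infty(I,\HH_2)$ that satisfies \eqref{P} in this sense.
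\end{definition}

Recall that $\Iq h$ is $q$-H\"older continuous with constant $2\|h\|_\infty/\Gamma(q+1)$.

\begin{remark}
We use the classical substitution $p=(\Id-\Phi)u$; see, e.g., \cite[Section 3]{Wa}. Put
$$B(s,x)=g(s,x)(\Id-\Phi)^{-1},\qquad A(s,p)=F(s,(\Id-\Phi)^{-1}p).$$
Since $K(u)-u=\Omega-p$, the first two lines of \eqref{P} are equivalent to
\begin{equation}\label{R}
\Dq x=f(s,x)+B(s,x)p,\qquad p\in\Omega,\qquad\langle G(s,x)+A(s,p),w-p\rangle\ge0\quad\forall\,w\in\Omega.
\end{equation}
\end{remark}

\begin{definition}
Let $\mu>0$ and $0\le\theta<\pi/2$. A bounded operator $M$ on $\HH_2$ belongs to $\mathcal S(\mu,\theta)$ if
$$\Re\langle M\zeta,\zeta\rangle\ge\mu\|\zeta\|^2\quad\text{and}\quad|\arg\langle M\zeta,\zeta\rangle|\le\theta$$
for all $\zeta\ne0$ in the complexification of $\HH_2$. The least such $\theta$ is the \emph{angle} $\angle M$.
\end{definition}

If $S$ and $N$ are the symmetric and skew parts of $M$, then $\tan\angle M=\|S^{-1/2}NS^{-1/2}\|$. A matrix is called positive definite if its symmetric part is. For $\theta<\theta'<\pi/2$, the definition gives
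\begin{equation}\label{open}
M\in\mathcal S(\mu,\theta),\quad\|M'-M\|\le\mu\min\{\tfrac12,\sin(\theta'-\theta)\}\quad\Longrightarrow\quad M'\in\mathcal S(\mu/2,\theta').
\end{equation}

\begin{definition}
Let $(x,u)$ be the unique solution of \eqref{P}. An \emph{$\varepsilon$-solution} is a pair $(z,\upsilon)\in C(I,\HH_1)\times L^\infty(I,\HH_2)$ that satisfies the second line of \eqref{P}, the bound
$$\|\Dq z-f(s,z)-g(s,z)\upsilon\|\le\varepsilon\quad\text{a.e.},$$
and either $z(0)=x(0)$ or $\|z(0)-x_0-\psi(z)\|\le\varepsilon$. The problem is \emph{H-U stable with exponent $\sigma>0$} if there is $C$ such that $\|z-x\|_\infty\le C\varepsilon^\sigma$ for all $\varepsilon\in(0,1]$ and all $\varepsilon$-solutions.
\end{definition}

The condition $z(0)=x(0)$ is the one used in \cite{Wu}. Exponent $1$ corresponds to the Mittag-Leffler-Hyers-Ulam stability of that paper, and smaller exponents correspond to its generalized form.

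\begin{lemma}\label{gron}\cite{YGD}
If $y\ge0$ is continuous and $y\le c_1+c_2\Iq y$ on $I$ with constants $c_1,c_2\ge0$, then $y(s)\le c_1\mathrm E_q(c_2s^q)$, where $\mathrm E_q$ is the Mittag-Leffler function.
\end{lemma}

For a Hilbert space $\HH$ and $V\in L^2(\R,\HH)$ with unitary Fourier transform $\widehat V$, put
$$\|V\|_\pm^2=\int_\R(1+b^2)^{\pm q/2}\|\widehat V(b)\|^2db .$$
These are the mutually dual norms of $H^{\pm q/2}$. From now on, $r=2/(1+q)$.

\begin{lemma}\label{sob}
The following hold with $C$ depending only on $q$.
\begin{itemize}
\item[(i)] $\|V\|_-\le C\|V\|_{L^r}$.
\item[(ii)] If an operator-valued function $P$ on $\R$ satisfies $\|P(t)\|\le c_1$ and $\|P(t)-P(t')\|\le c_2|t-t'|^q$, then $\|PV\|_\pm\le C(c_1+\sqrt{c_1c_2})\|V\|_\pm$.
\end{itemize}
\end{lemma}

\begin{proof}
By Plancherel's theorem, $\|V\|_+^2$ is equivalent to
$$\|V\|_{L^2}^2+\iint\|V(t)-V(t')\|^2|t-t'|^{-1-q}\,dt\,dt'.$$
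Apply the scalar embedding $H^{q/2}(\R)\subset L^{2/(1-q)}(\R)$ \cite[Theorem 6.5]{DPV} to $t\mapsto\|V(t)\|$. Duality then gives (i). For the sign $+$, (ii) follows from the same expression and
$$\int_\R\min\{2c_1,c_2|h|^q\}^2|h|^{-1-q}dh=8c_1c_2/q.$$
For the sign $-$, apply this to $P^*$ and use duality.
\end{proof}

For $\Re\lambda>0$ and $a>0$, define
$$R(\lambda)=\frac{\Gamma(\lambda+q)}{\Gamma(\lambda)},\qquad\Theta(a)=\sup_{b\in\R}|\arg R(a+ib)|.$$

\begin{lemma}\label{symb}
For each $a>0$ we have $\Theta(a)<\pi/2$, and $|R(a+ib)|$ is comparable to $(1+b^2)^{q/2}$. For $0<\theta<\theta_q$, the equation
\begin{equation}\label{astar}
\Theta(a_*)=\frac\pi2-\theta
\end{equation}
has exactly one root. This root lies in $(0,\frac{1-q}2)$, and $\Theta(a)<\frac\pi2-\theta$ for all $a>a_*$. Moreover, $\arg R(a_*+ib)=\frac\pi2-\theta$ for some $b>0$.
\end{lemma}

\begin{proof}
The product formula for $\Gamma$ gives
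$$\arg R(\lambda)=\sum_{n\ge0}\big[\arg(\lambda+n)-\arg(\lambda+n+q)\big].$$
This function is harmonic, and it is odd in $b=\operatorname{Im}\lambda$. For $b>0$, comparison with the telescoping series in which $q$ is replaced by $1$ gives $0<\arg R(\lambda)<\arg\lambda<\pi/2$.

By Stirling's formula, $R(\lambda)\lambda^{-q}\to1$ uniformly as $|\lambda|\to\infty$ in the half-plane. This proves the claim on $|R|$. It also shows that $\Theta$ is continuous, that $q\pi/2\le\Theta(a)<\pi/2$, and that the supremum is attained whenever $\Theta(a)>q\pi/2$.

For $a<a'$, the function $\arg R(a'+i\,\cdot)$ is a Poisson integral of the bounded nonconstant function $\arg R(a+i\,\cdot)$. Hence $|\arg R(a'+ib)|<\Theta(a)$ for every $b$. So $\Theta(a')\le\Theta(a)$, with strict inequality if $\Theta(a')>q\pi/2$.

Since $R(\lambda)/\lambda\to\Gamma(q)$ as $\lambda\to0$, the choice $b=\sqrt a$ shows that $\Theta(0+)=\pi/2$. For $\lambda=\frac{1-q}2+ib$ we have $1-\lambda=\overline{\lambda+q}$, and the reflection formula gives $\pi R(\lambda)=|\Gamma(\lambda+q)|^2\sin\pi\lambda$. Therefore
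$$\tan\arg R(\lambda)=\tan(q\pi/2)\tanh(\pi b),$$
so $\Theta(\frac{1-q}2)=q\pi/2$. As $q\pi/2<\frac\pi2-\theta<\frac\pi2$, the assertions follow.
\end{proof}

We set $a_*=0$ when $\theta=0$, and define the \emph{critical exponent}
\begin{equation}\label{sigma}
\sigma_*(q,\theta)=\frac q{q+a_*}\in\Big(\frac{2q}{1+q},1\Big].
\end{equation}

\section{Unique solvability and the critical angle}

We make the following assumptions.
\begin{itemize}
\item[(H$_1$)] $A$ is continuous on $I\times\HH_2$ and Lipschitz in $p$, uniformly in $s$. There are $\eta>0$ and a bounded linear operator $Q$ on $\HH_2$, possibly zero, such that
$$\langle A(s,p_1)-A(s,p_2),p_1-p_2\rangle\ge\eta\|Q(p_1-p_2)\|^2 .$$
\item[(H$_2$)] $f$ is continuous and Lipschitz in $x$, uniformly in $s$. The map $g$ is bounded and Lipschitz on $I\times\HH_1$.
\item[(H$_3$)] $G$ is continuous and Fr\'echet differentiable in $x$, and $G_x$ is bounded and Lipschitz on $I\times\HH_1$.
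\item[(H$_4$)] There are $\mu>0$ and $0\le\theta<\theta_q$ such that
$$M(s,x):=G_x(s,x)B(s,x)+Q^*Q\in\mathcal S(\mu,\theta)\quad\text{for all }(s,x).$$
\item[(H$_5$)] $\psi(0)=0$ and $\|\psi(y_1)-\psi(y_2)\|\le l_\psi\|y_1-y_2\|_{L^2(I,\HH_1)}$ for all $y_1,y_2\in C(I,\HH_1)$.
\end{itemize}

\begin{remark}
The main case is $Q=0$, in which $A$ is merely monotone and $F=0$ is allowed. If $A$ is strongly monotone, then (H$_4$) holds automatically with $Q$ a large multiple of the identity. Other choices of $Q$ cover operators that are strongly monotone in some directions only.
\end{remark}

We begin with a linear estimate. Given $s_0\in(0,T]$, introduce the variables
$$\tau=s_0-s=e^{-t}.$$
Then $s\in[0,s_0)$ corresponds to $t\ge-\log s_0$, and $ds=\tau\,dt$.

\begin{lemma}\label{key}
Let $a>0$ and $\Theta(a)+\theta'<\pi/2$. Let $B(s):\HH_2\to\HH_1$ and $W(s):\HH_1\to\HH_2$ be linear operators whose norms and $q$-H\"older constants on $[0,s_0]$ are at most $L$, and assume that $W(s)B(s)+Q^*Q\in\mathcal S(\mu',\theta')$ there. Suppose that bounded measurable functions $z,v,e$ and $d\ge0$ satisfy
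\begin{equation}\label{lin}
z=\xi+\Iq(Bv+e),\qquad\|e\|\le L\|z\|+d,\qquad\langle Wz,v\rangle+\eta\|Qv\|^2\le\delta^2
\end{equation}
a.e.\ on $[0,s_0]$, where $\xi\in\HH_1$ and $\delta\ge0$. Regard
$$Z=\tau^az,\qquad V=\tau^{a+q}v,\qquad D=\tau^{a+q}d$$
as functions of $t\in\R$, equal to zero for $\tau>s_0$. Then
$$\|Z\|_{L^2}+\|V\|_-\le C\big(\|\xi\|+\delta+\|D\|_{L^r}\big),$$
where $C$ depends only on $q,a,\theta',\mu',\eta,L$ and $T$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A convolution equation.}
Let $\mathcal T$ be convolution on $\R$ with the integrable kernel
$$k(t)=\frac1{\Gamma(q)}e^{-at}(1-e^{-t})^{q-1}\mathbf 1_{\{t>0\}}.$$
The Beta integral gives $\int k(t)e^{-ibt}dt=1/R(a+ib)$. By Lemma \ref{symb}, $\|\mathcal TU\|_+\le C\|U\|_-$. For a constant operator $M\in\mathcal S(\mu',\theta')$, Plancherel's theorem gives
\begin{equation}\label{coer}
\int\langle M\mathcal TU,U\rangle\,dt=\Re\int\frac{\langle M\widehat U,\widehat U\rangle}{R(a+ib)}\,db
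\ge\mu'\cos(\Theta(a)+\theta')\int\frac{\|\widehat U\|^2}{|R(a+ib)|}\,db\ge c_0\|U\|_-^2
\end{equation}
with $c_0>0$.

Put $E=\tau^{a+q}e$, extended by zero. Put $\Xi=\tau^a\chi(\tau)\xi$, where $\chi$ is a fixed smooth compactly supported function equal to $1$ on $[0,T]$. Then $\|\Xi\|_+\le C\|\xi\|$. The identity
$$\tau^a(\tau'-\tau)^{q-1}(\tau')^{-a-q}\,d\tau'=(\tau/\tau')^a(1-\tau/\tau')^{q-1}\,d\tau'/\tau'$$
turns the first relation in \eqref{lin} into
\begin{equation}\label{conv}
Z=\Xi+\mathcal T(BV+E)\qquad\text{for }t\ge-\log s_0.
\end{equation}
Extend $B$ and $W$ to $t<-\log s_0$ by their values at $s=0$. As functions of $t$ they are $q$-H\"older with constant $LT^q$, so Lemma \ref{sob}(ii) applies to them.

\textbf{Step 2. Splitting the interval.}
Divide $[0,s_0)$ into $N$ equal consecutive intervals. Their length is at most $\rho=T/N$. Let $J_1,\dots,J_N$ be their images on the $t$-axis; the last one is a half-line. Write $V_j=\mathbf 1_{J_j}V$ and $E_j=\mathbf 1_{J_j}E$, and set
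$$n_j=\|V_j\|_-,\qquad m_j=\|Z\|_{L^2(J_j)},\qquad X_j=\|\xi\|+\delta+\|D\|_{L^r}+\sum_{i<j}(n_i+m_i).$$
These numbers are finite because $z,v,d$ are bounded. In the rest of the proof, $C$ is independent of $N$, while $C_N$ may depend on $N$.

We have $\frac1r=\frac12+\frac q2$ and $\int_{J_j}\tau\,dt\le\rho$. H\"older's inequality therefore gives $\|\tau^{q/2}U\|_{L^r(J_j)}\le\rho^{q/2}\|U\|_{L^2(J_j)}$. Since $\|E\|\le L\tau^q\|Z\|+D$, Lemma \ref{sob}(i) yields
\begin{equation}\label{low}
\|E_j\|_-\le C\rho^{q/2}m_j+C\|D\|_{L^r},\qquad\|QV_j\|_-^2\le C\rho^q\int\tau^{-q}\|QV_j\|^2dt.
\end{equation}
The kernel $k$ vanishes for $t<0$. Hence on $J_j$, equation \eqref{conv} reads $Z=\mathcal T(BV_j)+Y_j$, where
$$Y_j=\Xi+\mathcal T\Big(\sum_{i<j}BV_i+\sum_{i\le j}E_i\Big),\qquad\|Y_j\|_+\le C\rho^{q/2}m_j+C_NX_j.$$
In particular, $m_j\le Cn_j+C\rho^{q/2}m_j+C_NX_j$. For large $N$ we conclude that
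\begin{equation}\label{mj}
m_j\le Cn_j+C_NX_j,\qquad\|Y_j\|_+\le C\rho^{q/2}n_j+C_NX_j.
\end{equation}

\textbf{Step 3. The energy inequality.}
Multiply the last relation in \eqref{lin} by $\tau^{2a+q}$ and integrate over $J_j$ with respect to $t$. This gives
\begin{equation}\label{en}
\int\langle W\mathcal T(BV_j),V_j\rangle\,dt+\eta\int\tau^{-q}\|QV_j\|^2dt\le C\delta^2+Cn_j\|Y_j\|_+.
\end{equation}
Let $B_j$ and $W_j$ be the values of $B$ and $W$ at the left end of $J_j$. The first integral involves the coefficients only on $J_j$. Extend the restrictions of $B-B_j$ and $W-W_j$ to $J_j$ continuously by constants. These extensions are bounded by $L\rho^q$ and have H\"older constant at most $LT^q$. By Lemma \ref{sob}(ii), their multiplier norms are at most $C\rho^{q/2}$. Using \eqref{coer} with $M=W_jB_j+Q^*Q$, we obtain
$$\int\langle W\mathcal T(BV_j),V_j\rangle\,dt\ge\int\langle W_jB_j\mathcal TV_j,V_j\rangle\,dt-C\rho^{q/2}n_j^2\ge(c_0-C\rho^{q/2})n_j^2-C\|QV_j\|_-^2.$$
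By \eqref{low}, the last term is absorbed by the second integral in \eqref{en} when $N$ is large. Together with \eqref{mj}, this gives
$$(c_0-C\rho^{q/2})n_j^2\le C\delta^2+C_Nn_jX_j.$$
Now fix $N$ so large that, in addition, the factor on the left is at least $c_0/2$. Then $n_j+m_j\le C_NX_j$ for every $j$. Induction gives $\sum_j(n_j+m_j)\le C_NX_1$, which proves the lemma.
\end{proof}

Next we compare solutions of the perturbed and regularized system
\begin{equation}\label{Rp}
\Dq x=f(s,x)+B(s,x)p+h(s),\qquad p\in\Omega,\qquad\langle G(s,x)+A(s,p)+\nu p,w-p\rangle\ge0\quad\forall\,w\in\Omega.
\end{equation}

\begin{lemma}\label{comp}
Assume (H$_1$)--(H$_4$), and let $\varrho>0$ and $a_*<a\le\frac12$. There is $C$ with the following property. Let $0\le\varepsilon\le1$, and for $i=1,2$ let $(x_i,p_i)$ solve \eqref{Rp} with data $h_i,\nu_i$, where
$$\|h_i\|_\infty\le\varepsilon,\qquad0\le\nu_i\le\varepsilon^2,\qquad\|x_i(0)\|\le\varrho,\qquad\|p_i\|_\infty\le\varrho.$$
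Then, with $\Delta=\|x_1(0)-x_2(0)\|+\varepsilon$,
\begin{equation}\label{two}
\|x_1-x_2\|_{L^2}\le C\Delta,\qquad\|x_1-x_2\|_\infty\le C\Delta^{q/(q+a)}.
\end{equation}
If $\Delta=0$, then also $p_1=p_2$ a.e.
\end{lemma}

\begin{proof}
By Lemma \ref{gron}, the $x_i$ are uniformly bounded. Hence they are uniformly $q$-H\"older. Put $z=x_1-x_2$, $v=p_1-p_2$ and
$$B(s)=B(s,x_1(s)),\qquad W(s)=\int_0^1G_x\big(s,x_2(s)+\kappa z(s)\big)\,d\kappa.$$
These coefficients are uniformly bounded and $q$-H\"older, and $Wz=G(s,x_1)-G(s,x_2)$. We have $z=z(0)+\Iq(Bv+e)$, where
$$e=f(s,x_1)-f(s,x_2)+\big(B(s,x_1)-B(s,x_2)\big)p_2+h_1-h_2,\qquad\|e\|\le C\|z\|+2\varepsilon.$$
Test each variational inequality with the other control and add. By (H$_1$),
$$\langle Wz,v\rangle+\eta\|Qv\|^2\le-\langle\nu_1p_1-\nu_2p_2,v\rangle\le4\varrho^2\varepsilon^2.$$

By Lemma \ref{symb}, we can choose $\theta'>\theta$ with $\Theta(a)+\theta'<\pi/2$. We have $\|WB+Q^*Q-M(s,x_1)\|\le C\|z\|$. By \eqref{open}, there is thus $\beta_0>0$ such that $WB+Q^*Q\in\mathcal S(\mu/2,\theta')$ wherever $\|z\|\le\beta_0$.

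Suppose that $\|z\|\le\beta_0$ on $[0,s_0]$. Lemma \ref{key} gives
\begin{equation}\label{morrey}
\int_0^{s_0}(s_0-s)^{2a-1}\|z(s)\|^2ds+\|V\|_-^2\le C\Delta^2.
\end{equation}
For $0<\ell\le s_0$, it follows that $\|z(s)\|\le C\Delta\ell^{-a}$ at some point $s\in[s_0-\ell,s_0]$. Hence $\|z(s_0)\|\le C(\Delta\ell^{-a}+\ell^q)$. For $\ell>s_0$ we have directly $\|z(s_0)\|\le\Delta+C\ell^q$. Take $\ell=\Delta^{1/(q+a)}$, or let $\ell\to0$ if $\Delta=0$. Since $\Delta\le2\varrho+1$, in all cases
\begin{equation}\label{point}
\|z(s_0)\|\le C\Delta^{q/(q+a)},
\end{equation}
with $C$ independent of $s_0$.

Choose $\Delta_0\in(0,\beta_0/2]$ so that the right side of \eqref{point} is at most $\beta_0/2$ for $\Delta\le\Delta_0$. For such $\Delta$, there can be no first time at which $\|z\|$ reaches $\beta_0$. So \eqref{morrey} and \eqref{point} hold for all $s_0\le T$. As $2a-1\le0$, they imply \eqref{two}, and they give $v=0$ when $\Delta=0$. For $\Delta>\Delta_0$, \eqref{two} follows from the uniform bound on the $x_i$.
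\end{proof}

We can now prove the main solvability result.

\begin{theorem}\label{T1}
Assume (H$_1$)--(H$_4$).
\begin{itemize}
\item[(i)] If $\psi=0$, then \eqref{P} has at most one solution.
\item[(ii)] Let $\Omega$ be bounded and $x_0\in\HH_1$. There is $l_0>0$, depending on the data other than $\psi$, such that \eqref{P} has exactly one solution for every $\psi$ satisfying (H$_5$) with $l_\psi\le l_0$. In particular, this holds for $\psi=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{comp} with $\Delta=0$. We prove (ii) in two steps.

\textbf{Step 1. The initial condition $x(0)=\xi$.}
For $0<\nu\le1$, the operator $A(s,\cdot)+\nu\Id$ is Lipschitz and strongly monotone. So the inequality in \eqref{Rp} has a unique solution $p=P_\nu(s,x)$. Writing $p_i=P_\nu(s_i,x_i)$, we have
$$\nu\|p_1-p_2\|\le\|G(s_1,x_1)-G(s_2,x_2)\|+\|A(s_1,p_2)-A(s_2,p_2)\|.$$
Hence $f+BP_\nu$ is continuous and globally Lipschitz in $x$. The contraction principle in the norm $\max_Ie^{-\gamma s}\|x(s)\|$, with $\gamma$ large, gives a solution $(x_\nu,p_\nu)$ of \eqref{Rp} with $h=0$ and $x_\nu(0)=\xi$.

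By Lemma \ref{comp} with $\varepsilon^2=\max\{\nu,\nu'\}$, the family $x_\nu$ is uniformly Cauchy as $\nu\to0$. Let $x$ be its limit. Along a sequence, $p_\nu\rightharpoonup p$ in $L^2(I,\HH_2)$, and $p(s)\in\Omega$ a.e. Since $\Iq$ is bounded on $L^2$, we may pass to the limit in the integral equation and obtain $x=\xi+\Iq(f(\cdot,x)+B(\cdot,x)p)$.

For the inequality we use Minty's argument. For $w\in L^\infty(I,\Omega)$, monotonicity gives
$$\int_I\langle G(s,x_\nu)+A(s,w)+\nu w,w-p_\nu\rangle\,ds\ge0.$$
Let $\nu\to0$. Then replace $w$ by $p+\kappa(w-p)$, divide by $\kappa$, and let $\kappa\downarrow0$. With $y=G(\cdot,x)+A(\cdot,p)$, we get $\int_I\langle y,w-p\rangle\,ds\ge0$. Choose $w(s)$ to be the projection of $p(s)-y(s)$ onto $\Omega$. Then $\langle y,w-p\rangle\le-\|w-p\|^2$, so $w=p$ a.e. This is the inequality in \eqref{R}. We denote the trajectory by $x^\xi$; it is unique by (i).

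\textbf{Step 2. The nonlocal condition.}
Since $\Omega$ is bounded, Lemma \ref{gron} gives $C_1$ such that
\begin{equation}\label{growth}
\|x\|_{L^2}\le C_1(1+\|x(0)\|)
\end{equation}
for all solutions of \eqref{Rp} with $\|h\|_\infty\le1$. Put $\varrho=2\|x_0\|+3+\sup_{w\in\Omega}\|w\|$. Let $C_2$ be the constant of Lemma \ref{comp} for this $\varrho$ and $a=\frac12$, and set $l_0=1/(2\max\{C_1,C_2\})$.

The map $\Psi(\xi)=x_0+\psi(x^\xi)$ satisfies $\|\Psi(\xi)\|\le\|x_0\|+\frac12(1+\|\xi\|)$. So it maps the closed ball of radius $\varrho$ into itself, and all its fixed points lie in this ball. By the first estimate in \eqref{two}, it is a contraction there. Its unique fixed point gives the unique solution of \eqref{P}.
\end{proof}

For constant coupling, the set $\Omega$ may be unbounded, and in particular a cone. The control then turns out to be continuous, although for $q=1$ it typically jumps.

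\begin{theorem}\label{T2}
Assume (H$_1$)--(H$_4$) and $\psi=0$. Suppose that $g$ is constant, $G(s,x)=Wx$ with $W$ bounded and linear, $F$ is independent of $s$, and $f$ is Lipschitz in $(s,x)$. Then \eqref{P} has a solution if and only if there is $p_0\in\Omega$ with
\begin{equation}\label{cons}
\langle Wx_0+A(p_0),w-p_0\rangle\ge0\quad\forall\,w\in\Omega.
\end{equation}
The solution is unique, and its control has a representative that is continuous on $(0,T]$.
\end{theorem}

\begin{proof}
Suppose that a solution exists. Choose $s_j\to0$ at which the inequality holds and such that $p(s_j)\rightharpoonup p_0$. For $w\in\Omega$ we have $\langle Wx(s_j)+A(w),w-p(s_j)\rangle\ge0$. Passing to the limit and using Minty's argument gives \eqref{cons}.

Conversely, assume \eqref{cons}. Let $(x,p)$ be the solution given by Theorem \ref{T1} for the set $\Omega_n=\{w\in\Omega:\|w-p_0\|\le n\}$. Extend it by $(x_0,p_0)$ for $s<0$. The inequality over $\Omega_n$ then holds for a.e.\ $s\le T$. All constants below are independent of $n$.

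Fix $a\in(a_*,\frac{1-q}2)$ and put $\beta=\frac{1-q}2-a>0$. For $0<\ell\le s_0\le T$, let
$$z(s)=x(s)-x(s-\ell),\qquad v(s)=p(s)-p(s-\ell).$$
Then $z=\Iq(Bv+e)$, where $e(s)=f(s,x(s))-f(s-\ell,x(s-\ell))$ for $s>\ell$, and $e(s)=f(s,x(s))+Bp_0$ for $s<\ell$. Thus \eqref{lin} holds with $\xi=0$, $\delta=0$ and $d=C(\ell+\mathbf 1_{[0,\ell]})$.

Since $0<(a+q)r<1$, the function $\tau^{(a+q)r-1}$ is decreasing and integrable on $(0,s_0)$. Its integral over $[s_0-\ell,s_0]$ is therefore at most $\ell/s_0$ times its integral over $[0,s_0]$. Also $\ell\le T(\ell/s_0)^{1/r}$. Lemma \ref{key} now gives
\begin{equation}\label{shift}
\|V\|_-\le C\|D\|_{L^r}\le Cs_0^{a+q}(\ell/s_0)^{(1+q)/2}=C\ell^{a+q}(\ell/s_0)^\beta.
\end{equation}

Put $\bar p_\ell(s_0)=\ell^{-1}\int_\ell^{2\ell}p(s_0-\tau)\,d\tau$ and $\varphi=\mathbf 1_{[1,2)}+\frac12\mathbf 1_{[2,3)}$. Note that $\varphi-\varphi(\cdot-1)=\mathbf 1_{[1,2)}-\frac12\mathbf 1_{[2,4)}$, and that $v=0$ for $s<0$. Hence
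$$\bar p_\ell(s_0)-\bar p_{2\ell}(s_0)=\frac1\ell\int_0^\infty\varphi(\tau/\ell)\,v(s_0-\tau)\,d\tau=\ell^{-a-q}\int_\R(\tau/\ell)^{1-a-q}\varphi(\tau/\ell)\,V\,dt.$$
As a function of $t$, the factor in front of $V$ is a translate of one fixed, compactly supported, piecewise smooth function. Its Fourier transform is $O(1/|b|)$, so its $\|\cdot\|_+$ norm is finite because $q<1$. By \eqref{shift},
\begin{equation}\label{dyad}
\|\bar p_\ell(s_0)-\bar p_{2\ell}(s_0)\|\le C(\ell/s_0)^\beta.
\end{equation}

Sum \eqref{dyad} over $\ell=2^{-j}s_0$, $j\ge1$, and use $\bar p_{s_0}(s_0)=p_0$. We get $\|p(s_0)-p_0\|\le C_3$ at every Lebesgue point $s_0$. If $n>C_3$, the ball constraint is inactive, so by convexity $(x,p)$ solves the problem over $\Omega$. Uniqueness follows from Theorem \ref{T1}(i). Finally, for $s_1>0$ and $\ell=2^{-j}s_1$, \eqref{dyad} shows that the continuous functions $\bar p_\ell$ converge uniformly on $[s_1,T]$. Their limit equals $p$ a.e.
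\end{proof}

The next theorem shows that the angle $\theta_q$ cannot be enlarged, even for linear systems with smooth data.

\begin{theorem}\label{T3}
Let $0<q\le1$, $m\ge3$ and $M\in\R^{m\times m}$. The following are equivalent.
\begin{itemize}
\item[(i)] Problem \eqref{LCS} has at most one solution for every closed convex cone $\Omega$ and every $f\in C^\infty(I,\R^m)$.
\item[(ii)] $M$ is positive definite and $\angle M\le(1-q)\pi/2$.
\end{itemize}
If (ii) fails, then for some such $\Omega$ and $f$ there are two $C^\infty$ solutions whose controls differ at every $s>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Sufficiency.}
This is the classical positivity argument. Let $v$ be the difference of two controls, extended by zero outside $I$, and put $U=e^{-s}v$. Since $\langle M\Iq v,v\rangle\le0$ a.e.,
$$0\ge\int_0^\infty e^{-2s}\langle M\Iq v,v\rangle\,ds=\Re\int_\R(1+ib)^{-q}\langle M\widehat U,\widehat U\rangle\,db.$$
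Wherever $\widehat U\ne0$, the last integrand has argument of modulus less than $q\pi/2+\angle M\le\pi/2$. Hence $v=0$.

\textbf{Step 2. Flat profiles.}
For $\Re\Lambda>0$, the substitution $y=1/\varsigma-1/s$ in the definition of $\Iq$ gives the standard formula
$$\Iq\big(s^{-1-q}e^{-\Lambda/s}\big)=s^{q-1}e^{-\Lambda/s}\,\frac1{\Gamma(q)}\int_0^\infty y^{q-1}e^{-\Lambda y}dy=\Lambda^{-q}s^{q-1}e^{-\Lambda/s}.$$
For $\omega>0$, put
$$\varphi_0(s)=s^{-1-q}e^{-1/s},\qquad\varphi_1(s)=s^{q-1}e^{-1/s},\qquad\gamma(s)=e^{i\omega/s},\qquad\Lambda=1-i\omega.$$
Then
\begin{equation}\label{flat}
\Iq\varphi_0=\varphi_1,\qquad\Iq(\varphi_0\gamma)=\Lambda^{-q}\varphi_1\gamma.
\end{equation}
The functions $\varphi_j$ and $\varphi_j\gamma$ are smooth on $I$ and vanish to infinite order at $0$.

\textbf{Step 3. $M$ is not positive definite.}
Choose $v\ne0$ with $\langle Mv,v\rangle\le0$. Take $\Omega=\R_+v$ and $f=-\varphi_0Mv$. Then both $(x,u)=(0,\varphi_0v)$ and $(x,u)=(-\varphi_1Mv,0)$ solve \eqref{LCS}.

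\textbf{Step 4. $M$ is positive definite and $\vartheta=\angle M>\theta_q$.}
Let $S$ be the symmetric part of $M$. The change of variables $(x,u)\mapsto(S^{-1/2}x,S^{1/2}u)$ preserves the form of \eqref{LCS} and replaces $M$ by $S^{-1/2}MS^{-1/2}$. So we may assume that $M=\Id+N$, with $N$ skew and $\|N\|=\tan\vartheta$.

There is an invariant plane $P$, which we identify with $\mathbb C$, on which $M$ is multiplication by $1+i\tan\vartheta$. Since $m\ge3$, there is a unit vector $n\perp P$. It satisfies $Mn\perp P$ and $\langle Mn,n\rangle=1$. The number
$$\zeta=(1+i\tan\vartheta)\Lambda^{-q}$$
has argument $\vartheta+q\arctan\omega$, which lies in $(\pi/2,\pi)$ for large $\omega$. Fix such an $\omega$, and then fix $\kappa>0$ with $\Re\zeta<-\kappa^2$. Writing $y_P$ for the projection of $y$ onto $P$, take
\begin{equation}\label{cone}
\Omega=\{w+\rho n:\ w\in P,\ \rho\ge\kappa|w|\},\qquad\text{so that}\qquad\Omega^*=\{y:\ |y_P|\le\kappa\langle y,n\rangle\}.
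\end{equation}
For $c>0$, define
\begin{align*}
u_1&=\varphi_0(\gamma+\kappa n),&x_1&=c\,\varphi_1(-\kappa\gamma+n),\\
u_2&=0,&x_2&=x_1-M\Iq u_1=\varphi_1\big(-(c\kappa+\zeta)\gamma+cn-\kappa Mn\big).
\end{align*}
By \eqref{flat}, both pairs satisfy $x_j=\Iq(f+Mu_j)$ with the same smooth function
$$f=c\,\varphi_0(-\kappa\Lambda^q\gamma+n)-Mu_1.$$
Clearly $u_1\in\Omega$, $x_1\in\Omega^*$ and $\langle x_1,u_1\rangle=0$. It remains to check that $x_2\in\Omega^*$, which means $|c\kappa+\zeta|\le c\kappa-\kappa^2$. As $c\to\infty$, we have $|c\kappa+\zeta|-c\kappa\to\Re\zeta<-\kappa^2$. So the condition holds for large $c$.
\end{proof}

\begin{remark}
The controls above are bounded. The examples therefore persist if $\Omega$ is intersected with a large ball, so the angle is sharp in both Theorem \ref{T1} and Theorem \ref{T2}. For $q=1$, condition (ii) says that $M$ is symmetric positive definite. The restriction $m\ge3$ is needed there, since in the plane the class of admissible matrices is strictly larger \cite{S09}.
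\end{remark}

\begin{corollary}\label{C1}
Consider \eqref{P} with $\HH_1=\HH_2$, $g=\Id$, $G(s,x)=x$ and $F=0$.
\begin{itemize}
\item[(i)] If $\|\Phi\|<\cos(q\pi/2)$, then (H$_4$) holds with $Q=0$ and $\theta=\arcsin\|\Phi\|$.
\item[(ii)] If $\cos(q\pi/2)<l<1$, there is such a problem in $\R^3$, with $\|\Phi\|=l$, $\psi=0$ and smooth $f=f(s)$, that has two smooth solutions.
\item[(iii)] If $K(u)=\phi(u)+\Omega$ is allowed with a nonlinear $l$-Lipschitz map $\phi$, then such an example exists for every $l>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Here $M=(\Id-\Phi)^{-1}$. With $y=M\zeta$, the number $\langle M\zeta,\zeta\rangle=\|y\|^2-\langle y,\Phi y\rangle$ lies in the disc with centre $\|y\|^2$ and radius $\|\Phi\|\|y\|^2$. Also $\|y\|\ge\|\zeta\|/2$. This gives coercivity and the angle, and $\sin\theta_q=\cos(q\pi/2)$.

(ii) On $\R^3=\mathbb C\oplus\R n$, let $\Phi$ be multiplication by $l(l+i\sqrt{1-l^2})$ on $\mathbb C$, and let $\Phi n=0$. Then $\angle M=\arcsin l>\theta_q$. Apply Theorem \ref{T3} to \eqref{R}.

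(iii) Let $\phi(w+\rho n)=-l|w|n$. Take the cone \eqref{cone} with $\kappa=l/2$, and choose $\omega$ with $|\Lambda|^{-q}\le\kappa^2$. Put $u_1=\varphi_0(\gamma-\kappa n)$, $f=-u_1$ and $x_0=0$. Since $u_1-\phi(u_1)=\varphi_0(\gamma+\kappa n)\in\Omega$, the pair $(0,u_1)$ is a solution. Since $\Iq f=\varphi_1(-\Lambda^{-q}\gamma+\kappa n)\in\Omega^*$, so is $(\Iq f,0)$.
\end{proof}

\section{Hyers-Ulam stability and the critical exponent}

We first prove stability below the exponent \eqref{sigma}.

\begin{theorem}\label{T4}
Under the assumptions of Theorem \ref{T1}(ii), problem \eqref{P} is H-U stable with every exponent $\sigma<\sigma_*(q,\theta)$, and in particular with exponent $2q/(1+q)$. Moreover, $\|z-x\|_{L^2}\le C\varepsilon$ for every $\varepsilon$-solution with $\varepsilon\le1$.
\end{theorem}

\begin{proof}
An $\varepsilon$-solution gives a solution of \eqref{Rp} with $\nu=0$ and $\|h\|_\infty\le\varepsilon$. Let $\varrho$ be as in the proof of Theorem \ref{T1}. We claim that $\|z(0)\|\le\varrho$ and $\|z(0)-x(0)\|\le3\varepsilon$. This is clear if $z(0)=x(0)$. Otherwise, \eqref{growth} gives
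$$\|z(0)\|\le\|x_0\|+1+\tfrac12(1+\|z(0)\|),$$
so $\|z(0)\|\le\varrho$. Then (H$_5$) and \eqref{two} give
$$\|z(0)-x(0)\|\le\varepsilon+\tfrac12\big(\|z(0)-x(0)\|+\varepsilon\big),$$
which proves the claim. Now apply Lemma \ref{comp} with $\Delta\le4\varepsilon$ and with $a>a_*$ so close to $a_*$ that $q/(q+a)\ge\sigma$.
\end{proof}

A single planar system shows that the exponent cannot be improved. It also shows that the $L^2$ norm in (H$_5$) cannot be replaced by the maximum norm.

\begin{theorem}\label{T5}
Let $0<\theta<\theta_q$. There is a system \eqref{P} on $[0,1]$, with $\HH_1=\HH_2=\R^2$, $\Omega$ the unit disc, $\Phi=0$ and $x_0=0$, that satisfies (H$_1$)--(H$_4$) with angle $\theta$ and has the following properties.
\begin{itemize}
\item[(i)] For $\psi=0$ its solution is zero. There is $c>0$ such that, for all small $\varepsilon$, some $\varepsilon$-solution with $z(0)=0$ satisfies $\|z\|_\infty\ge c\,\varepsilon^{\sigma_*}$. Thus the system is not H-U stable with any exponent larger than $\sigma_*$, and in particular not with exponent $1$.
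\item[(ii)] There are $\iota_n\downarrow0$ and $t_n\in(0,1)$ such that, for each $n$, the system with the nonlocal condition $x(0)=\iota_nx(t_n)$ has infinitely many solutions.
\end{itemize}
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. By Lemma \ref{symb}, there is $\lambda=a_*+ib$ with $b>0$ and $\arg R(\lambda)=\frac\pi2-\theta$. For $0\le s<1$, put
$$y(s)=(1-s)^{-\lambda},\qquad v(s)=i(1-s)^{-\lambda-q}.$$
Since $y$ is smooth on $[0,1)$, we have $\Dq y=\mathrm I^{1-q}y'$. Extending this integral to $-\infty$ and using the Beta integral, we find
$$\Dq y(s)=R(\lambda)(1-s)^{-\lambda-q}-j(s),\qquad j(s)=\frac\lambda{\Gamma(1-q)}\int_{-\infty}^0(s-\varsigma)^{-q}(1-\varsigma)^{-\lambda-1}d\varsigma.$$
The function $j$ is continuous on $[0,1]$ by dominated convergence. Define
$$f(s,x)=-j(s)(1-s)^\lambda x,\qquad g=-iR(\lambda),\qquad G(s,x)=x,\qquad F(s,u)=i(1-s)^qu.$$
The map $F(s,\cdot)$ is skew, hence monotone, and $\arg g=-\theta$. So (H$_1$)--(H$_4$) hold with $Q=0$. On $[0,1)$ we have
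\begin{equation}\label{spiral}
\Dq y=f(s,y)+gv,\qquad y+F(s,v)=0.
\end{equation}
For small $\delta>0$, put $s_\delta=1-\delta^{1/(q+a_*)}$. Then $|\delta v|\le1$ on $[0,s_\delta]$, and $|\delta y(s_\delta)|=\delta^{\sigma_*}$.

(i) Let $\chi:[0,1]\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[\frac12,1]$. Put
$$h=\Dq(\chi y)-f(s,\chi y)-g\chi v.$$
The functions $(1-\chi)y$ and $(1-\chi)v$ are smooth on $[0,1]$. By \eqref{spiral} and linearity, $h$ therefore extends continuously to $[0,1]$. By Theorem \ref{T1}, the system with $f+\delta h$ in place of $f$ and with initial value $0$ has a solution $(z,\upsilon)$ on $[0,1]$. By uniqueness on $[0,s_\delta]$, it equals $(\delta\chi y,\delta\chi v)$ there. It is an $\varepsilon$-solution of the original system for $\varepsilon=\delta(1+\|h\|_\infty)$, and $|z(s_\delta)|=\delta^{\sigma_*}$ once $s_\delta\ge\frac12$.

(ii) Put $t_n=1-e^{-2\pi n/b}$ and $\iota_n=e^{-2\pi na_*/b}$. Then $\iota_ny(t_n)=1=y(0)$. By \eqref{spiral} and Theorem \ref{T1}, the solution with initial value $\delta$ exists on $[0,1]$ and equals $(\delta y,\delta v)$ on $[0,s_\delta]$. It satisfies $x(0)=\iota_nx(t_n)$ for every $\delta$ so small that $s_\delta\ge t_n$.
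\end{proof}

\section{Applications}

The two models below are degenerate versions of those in \cite[Section 5]{Wu}. In both, the operator of the inequality is independent of the control.

\subsection{A multi-agent problem with linear costs}

Consider $m$ agents with scalar states $x_j$ and strategies $u_j$, governed by
$$\Dq x_j=f_j(s,x_j)+u_j,\qquad x_j(0)=x_{0j}+\frac{\iota_j}T\int_0^Tx_j(s)\,ds.$$
Each $f_j$ is continuous and Lipschitz in $x_j$, uniformly in $s$. At each time, agent $j$ takes the current state and the other strategies as given, and solves
$$\text{minimize }\ u_j\,(Wx)_j\quad\text{subject to}\quad u_j\in\sum_{k\ne j}\Phi_{jk}u_k+[c_j,d_j].$$
Here $W$ and $\Phi$ are $m\times m$ matrices, $\Phi$ has zero diagonal, and $\Id-\Phi$ is invertible. An equilibrium path is a pair $(x,u)$ for which all these conditions hold at almost every time. When $(Wx)_j=0$, every feasible strategy is optimal for agent $j$, so the instantaneous game need not have a unique equilibrium.

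\begin{theorem}
Suppose that $M=W(\Id-\Phi)^{-1}$ is positive definite and $q<1-\frac2\pi\angle M$. If $\max_j|\iota_j|$ is small enough, there is exactly one equilibrium path, and it is H-U stable with every exponent below $\sigma_*(q,\angle M)$.
\end{theorem}

\begin{proof}
Together, the $m$ optimality conditions are equivalent to the second line of \eqref{P} with $G=Wx$, $F=0$ and $\Omega=\prod_j[c_j,d_j]$. Hypotheses (H$_1$)--(H$_4$) hold with $Q=0$. By the Cauchy-Schwarz inequality, (H$_5$) holds with $l_\psi=T^{-1/2}\max_j|\iota_j|$. Apply Theorems \ref{T1} and \ref{T4}.
\end{proof}

For example, if $\Phi=0$ and $W=\left(\begin{smallmatrix}1&k\\-k&1\end{smallmatrix}\right)$, the condition is $|k|<\cot(q\pi/2)$.

\subsection{A price control problem without instantaneous response}

Let $u\in\R^m$ be a vector of prices and let $x\in\R^m$ be the excess supply. Suppose that supply and demand react to prices only gradually, according to
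$$\Dq x=f(s,x)+u,\qquad x(0)=x_0,$$
where $f$ is Lipschitz. A regulator imposes the bands $(\Phi u)_j+c_j\le u_j\le(\Phi u)_j+d_j$, where $c_j<d_j$. The market is in equilibrium if $x_j\ge0$ when $u_j$ is at its floor, $x_j\le0$ when $u_j$ is at its ceiling, and $x_j=0$ in between.

\begin{theorem}
Let $\|\Phi\|<\cos(q\pi/2)$. Then there is exactly one equilibrium path. Its prices are continuous on $(0,T]$, and it is H-U stable with every exponent below $\sigma_*(q,\arcsin\|\Phi\|)$. If there are no ceilings, then existence, uniqueness among bounded price paths, and continuity still hold for every $x_0\in\R^m_+$.
\end{theorem}

\begin{proof}
The equilibrium conditions are the second line of \eqref{P} with $G=x$, $F=0$ and $\Omega=\prod_j[c_j,d_j]$. Hypothesis (H$_4$) follows from Corollary \ref{C1}(i). Condition \eqref{cons} says that $\langle x_0,\cdot\rangle$ attains its minimum on $\Omega$. This is true for a bounded box, and it is true for $\Omega=\prod_j[c_j,\infty)$ when $x_0\in\R^m_+$. Apply Theorem \ref{T2} and, in the bounded case, Theorem \ref{T4}.
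\end{proof}

\section{Conclusions}

Memory can take the place of strong monotonicity in a differential quasi-variational inequality. A derivative of order $q$ tolerates a nonsymmetric coupling up to the angle $(1-q)\pi/2$, and in dimension at least three every matrix beyond this angle admits a smooth counterexample. Below this angle, solutions depend on the residual in a Lipschitz way in $L^2$, but in general only in a H\"older way in the maximum norm, with critical exponent $\sigma_*(q,\theta)$. Accordingly, small mean-value conditions preserve unique solvability, while multipoint conditions with arbitrarily small coefficients can destroy it.

We have not decided the endpoint $\sigma=\sigma_*$, nor the endpoint $\theta=\theta_q$ for nonlinear systems. Both thresholds are sharp over the whole class of convex constraints and monotone operators. For a fixed polyhedral set, such as the boxes of Section 5, the range of uniqueness may be larger.

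\end{document}
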